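# A Sharp Sample Threshold for Symmetry-Constrained Gaussian Graphical Models: Dense Networks With Few, Separated, Unknown Edge Classes

Claude

*Autonomous unpublished manuscript*

We determine how many observations are needed to recover a colored graphical Gaussian model on $p$ variables when both the graph and its coloring are unknown. We assume that the concentration matrix has diagonal at most 1 and that its off-diagonal entries take a fixed number of values, separated by a fixed gap. We assume no sparsity, clustering or eigenvalue bound. When a positive value is allowed, exact recovery has a sharp threshold at $2hp/\log p$ observations, where $h$ solves an extremal problem on point sets with prescribed inner products. A composite likelihood estimator, computed by exhaustive search, attains the threshold. If the equalities concern partial correlations and the scales are unrestricted, order $p$ observations are necessary even for one edge class.

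**Key Words:** Colored graphs; Composite likelihood; Concentration matrix; Model selection; Sample complexity.

## 1. INTRODUCTION

Most guarantees for selecting a graphical Gaussian model from fewer observations than variables require a sparse graph. Some restriction is unavoidable: in an arbitrary dense network with $n<p$, even one partial correlation cannot be reliably inferred (Wasserman, Kolar, and Rinaldo 2014).

Symmetry is a different kind of restriction. In the colored models of Højsgaard and Lauritzen (2008), edges of one color share a concentration (RCON models) or a partial correlation (RCOR models). Gao and Massam (2015) proposed that a small number of edge classes can replace a small number of edges, and fitted dense networks by penalized composite likelihood. Their theorems take $p$ fixed and the classes known. For unknown classes they suggested fusion penalties and spectral clustering, without guarantees. This leaves open whether symmetry can replace sparsity when the symmetry itself must be learned.

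We answer this question for a fixed number $k$ of classes whose values are separated by $\delta$, with the diagonal of the concentration matrix bounded by 1. The degrees and the condition number are arbitrary.

- For RCON models with fixed $\delta$ and a positive value allowed, exact recovery has a sharp threshold at $2hp/\log p$ (Theorem 1). Thus $o(p)$ observations suffice on the whole class, and clustered networks are a hardest case.
- For shrinking $\delta$, the sample size has order $\delta^{-2}\log p+p/\log p$, except possibly in a window $\delta=p^{-1/2+o(1)}$ (Theorem 2).
- For RCOR models with unrestricted scales, about $p/2$ observations are necessary even with a single strong edge class (Theorem 3).
- Estimation is much easier than selection. In the RCON model, all but a vanishing fraction of the relative eigenvalues can be brought close to 1 once $\delta^{-2}\log p\ll n\le p$ (Theorem 4).

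In earlier work, Li, Sun, and Wang (2020) learned colorings by penalized composite likelihood and left its asymptotic analysis open. Bunea et al. (2020) obtained minimax results for variable clustering, where a block structure is assumed. For uncolored graphs of degree $d$ and edge strength $\kappa$, Misra, Vuffray, and Lokhov (2020) proved that $O(d\kappa^{-2}\log p)$ observations suffice without eigenvalue conditions. This exceeds $p$ on dense graphs. Our RCON lower bound extends the hidden clique construction of Wang, Wainwright, and Ramchandran (2010). The scale $p/\log p$ is familiar from coin weighing (Erdős and Rényi 1963), and related thresholds are known for binary regression with independent covariates (Reeves, Xu, and Zadik 2019).

Here the covariates are arbitrarily dependent, and analyzing the regressions one at a time gives only the constant $\log(k+1)$ in place of $h$. The sharp constant comes from positive definiteness, which ties the regressions together. We exploit it through a maximal volume argument and Ramsey's theorem.

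Section 2 defines the models and the estimator. Section 3 states the theorems, Section 4 evaluates $h$, and Section 5 concludes. All proofs are in the supplementary section that follows.

## 2. PRELIMINARIES

### 2.1 RCON AND RCOR MODELS WITH UNKNOWN COLORS

We observe $n$ independent $N_p(0,\Sigma)$ vectors, with uncentered sample covariance matrix $S$. Let $\Theta=\Sigma^{-1}$ have columns $\theta_j$, and write $\|v\|_\Sigma^2=v^T\Sigma v$.

Let $k\ge1$ and $0<\delta\le1/2$. A *palette* is a set $A\subset[-1+\delta,1-\delta]$ consisting of 0 and at most $k$ other numbers, with any two elements at least $\delta$ apart. The family $\mathcal A_{k,\delta}$ of all palettes is compact in the Hausdorff metric. For a nonempty closed $\mathcal A\subset\mathcal A_{k,\delta}$, put

$$\mathcal M_p(\mathcal A)=\{\Theta\succ0:\ \max_j\theta_{jj}\le1,\ \text{and some }A\in\mathcal A\text{ contains every }\theta_{ij},\ i\ne j\}.$$

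Let $\overline{\mathcal M}_p(\mathcal A)$ be the corresponding set of positive semidefinite matrices. A one-element family $\mathcal A$ means that the class values are known, and $\mathcal A=\mathcal A_{k,\delta}$ means that they are not. Even the palette $\{0,1/3\}$ admits all line graphs, including all disjoint unions of cliques.

The *colored graph* $\mathcal G(\Theta)$ consists of the pairs with $\theta_{ij}\neq0$, partitioned according to the value of $\theta_{ij}$. It can be read off any estimate with entrywise error at most $\delta/5$: two entries, or an entry and 0, are equal exactly when their estimates differ by less than $\delta/2$. Vertex classes with $\delta$-separated values can be read off in the same way.

In an RCOR model, the equalities are imposed instead on $\theta_{ij}/\sqrt{\theta_{ii}\theta_{jj}}$.

### 2.2 COMPOSITE LIKELIHOOD

Up to an additive constant, $-2/n$ times the conditional log-likelihood of variable $j$ given the others is

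$$\ell_j(v)=-\log v_j+v^TSv/v_j,$$

where $v$ is the $j$th column of the candidate matrix. We set $\ell_j(v)=\infty$ if $v_j=0$. These are the terms of the composite likelihood of Besag (1974) and Gao and Massam (2015). Our estimator has two steps.

1. Form $\mathcal F=\{\Psi\in\overline{\mathcal M}_p(\mathcal A):\ \psi_j^TS\psi_j\le2\text{ for all }j\}$.
2. For each $j$, let $\hat\theta_j$ minimize $\ell_j$ over the $j$th columns of members of $\mathcal F$. Put $\hat\Theta=(\hat\theta_1,\dots,\hat\theta_p)$.

The minima exist because $\mathcal F$ is compact and contains small multiples of $I$.

## 3. SELECTION OF THE COLOR CLASSES

### 3.1 THE RCON MODEL

Let $K_r(\mathcal A)$ be the largest number of distinct points $x_1,\dots,x_K$ in a Euclidean space such that

1. their affine hull has dimension at most $r$;
2. one palette of $\mathcal A$ contains all the inner products $\langle x_a,x_b\rangle$, including those with $a=b$.

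Define

$$h=h(\mathcal A)=\max_{r\ge1}\frac{\log K_r(\mathcal A)}{r}.\tag{1}$$

Section 4 shows that the maximum is attained, and that $h>0$ exactly when some palette contains a positive number.

**Theorem 1.** *Fix $k$, $\delta$, a nonempty closed $\mathcal A\subset\mathcal A_{k,\delta}$, and $\gamma>0$. Let $p\to\infty$.*

*(a) If $n\ge(2h+\gamma)p/\log p$, then $\max_{i,j}|\hat\theta_{ij}-\theta_{ij}|\to0$ in probability, uniformly over $\mathcal M_p(\mathcal A)$. Hence $\mathcal G(\Theta)$ is recovered with probability tending to 1.*

*(b) If $n\le(2h-\gamma)p/\log p$, then every estimator $\hat{\mathcal G}$ satisfies*

$$\inf_{\Theta\in\mathcal M_p(\mathcal A)}P_\Theta\{\hat{\mathcal G}=\mathcal G(\Theta)\}\to0.$$

The lower bound uses networks with $K_r$ clusters, for a maximizing $r$. Their labels have entropy about $p\log K_r$, and one observation carries at most about $(r/2)\log p$ nats. Part (a) shows that allowing all other graphs and colorings costs nothing to first order.

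The next result allows weak edges. Let $n^*(p,k,\delta)$ be the least $n$ for which some estimator recovers $\mathcal G(\Theta)$ with probability at least $1/2$ throughout $\mathcal M_p(\mathcal A_{k,\delta})$. Let $\tilde\theta_j$ minimize $\ell_j$ over all $v$ with $0<v_j\le1$ whose other entries lie in some palette.

**Theorem 2.** *Fix $k$ and $\gamma>0$. Put $\Lambda=\delta^{-2}\log p$ and $H=p\log(k+1)$.*

*(a) There is $C=C(k,\gamma)$ such that, for all $p\ge2$, $\delta\le1/2$ and $\Theta\in\mathcal M_p(\mathcal A_{k,\delta})$, the condition*

$$n\ge C\Lambda+\frac{(2+\gamma)H}{\log(2+H/\Lambda)}\tag{2}$$

*implies $\max_j\|\tilde\theta_j-\theta_j\|_\infty\le\delta/5$ with probability at least $1-1/p$.*

*(b) For large $p$, $n^*(p,k,\delta)\ge c(\Lambda+p/\log p)$ with an absolute constant $c>0$.*

It follows that $n^*\asymp\delta^{-2}\log p+p/\log p$ whenever $\delta\ge p^{-1/2+\beta}$ for a fixed $\beta>0$, and whenever $\delta^2\le(\log p)/p$. Between these ranges the bounds can differ, by a factor at most $O(\log p/\log\log p)$.

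### 3.2 THE RCOR MODEL

The gain of a factor $\log p$ is lost when the equalities concern partial correlations and the scales are free. Let $m=\lfloor(p-1)/2\rfloor$. Let $G_0$ be the complete graph on $2m$ vertices with a perfect matching removed, the remaining vertices being isolated. Obtain $G_1$ by joining one isolated vertex to all those $2m$ vertices.

For $\iota=0,1$, let $\mathcal R_\iota$ be the set of positive definite matrices with graph $G_\iota$ for which $\theta_{ij}/\sqrt{\theta_{ii}\theta_{jj}}$ has one common value in $[1/4,1/2)$ on all edges.

**Theorem 3.** *If $1\le n\le(p-3)/2$, every test $\phi$ satisfies*

$$\sup_{\Theta\in\mathcal R_0}E_\Theta\phi+\sup_{\Theta\in\mathcal R_1}E_\Theta(1-\phi)\ge1.$$

Thus an isolated vertex cannot be told from a hub. In the other direction, the classical distribution of sample partial correlations shows that $p+O(\delta^{-2}\log p)$ observations identify $\delta$-separated RCOR classes. For a fixed small gap, the RCOR problem with unrestricted scales therefore has sample size of order $p$.

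### 3.3 ESTIMATION BELOW THE THRESHOLD

For positive definite $\Theta$ and $\Psi$, let $\mu_1,\dots,\mu_p$ be the eigenvalues of $\Theta^{-1}\Psi$. We use the affine invariant loss

$$\Delta(\Theta,\Psi)=\sum_{i=1}^p\Big(\frac{\mu_i-1}{\mu_i+1}\Big)^2 .$$

**Theorem 4.** *There is an absolute constant $C$ with the following property. For all $k$, $\delta$, $p\ge2$ and $1\le n\le p$, some estimator $\check\Theta$ satisfies*

$$\Delta(\Theta,\check\Theta)\le\frac{Cp\log p}{\delta^2n}$$

*with probability at least $1-1/p$, for every $\Theta\in\mathcal M_p(\mathcal A_{k,\delta})$.*

In particular, for $0<\varepsilon\le1$, the fraction of the $\mu_i$ outside $[1-\varepsilon,1+\varepsilon]$ is $O(\log p/(\varepsilon^2\delta^2n))$, however dense the graph.

## 4. REMARKS ON THE DETERMINATION OF THE CONSTANT

Put $a_k=\lceil k/2\rceil+2$ if $k\equiv2\pmod4$, and $a_k=\lceil k/2\rceil+1$ otherwise.

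**Proposition 1.**

*(a) $K_r\le\min\{(k+1)^r,\binom{r+k}{k}\}$. Hence the maximum in (1) is attained and $h\le\log(k+1)$.*

*(b) If some palette of $\mathcal A$ has a positive element, then $h\ge\log2$. Otherwise $h=0$.*

*(c) If $\delta$ is small enough in terms of $k$, then $h(\mathcal A_{k,\delta})\ge\log a_k$. Equality holds for $k\le2$ and for all sufficiently large $k$.*

With unknown values, the threshold is therefore $2p/\log_2p$ for one edge class and $2p/\log_3p$ for two. For large $k$ and small fixed $\delta$, the base of the logarithm is $a_k\approx k/2$, although each entry has $k+1$ possible values.

With known values, the threshold depends on arithmetic relations among them. For $\theta>0$, the palette $\{0,\theta,2\theta\}$ has $h=\log3$, as the collinear points $\sqrt\theta\,(1,y)$, $y\in\{0,\pm1\}$, show. The palette $\{0,\theta,3\theta\}$ has $h\le\frac12\log6<\log 3$. Indeed, if three collinear points have only three inner products, these form an arithmetic progression. So $K_1=2$, and part (a) handles $r\ge2$.

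## 5. CONCLUSION

A fixed number of separated concentration classes makes an arbitrary dense network recoverable from $o(p)$ observations, even when the classes are unknown. Composite likelihood, combined with the positive semidefiniteness constraint, attains the exact threshold. For selection, the saving over $p$ is only logarithmic, and it disappears for partial correlation classes with free scales. For estimation in the bounded loss $\Delta$, the saving is exponential.

Our estimators search over colorings, and we do not claim a polynomial-time algorithm. The exact order in the window $\delta=p^{-1/2+o(1)}$ also remains open.

## SUPPLEMENTARY MATERIALS: PROOFS

### S.1 BASIC TOOLS

The first lemma is the perceptron argument of Novikoff (1962), used for covering numbers by Zhang (2002).

**Lemma 1.** *Let $u_1,\dots,u_m$ have norm at most 1. The set $\{(\langle u_i,g\rangle)_{i\le m}:|g|\le\rho\}$ has an $\varepsilon$-net in the supremum norm with at most $(2m+1)^{\rho^2/\varepsilon^2}$ elements.*

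*Proof.* Start from $g'=0$. While some $i$ has $|\langle u_i,g-g'\rangle|>\varepsilon$, add $\pm\varepsilon u_i$ to $g'$, using the sign of that inner product. Each step lowers $|g-g'|^2$ by more than $\varepsilon^2$, so there are at most $\rho^2/\varepsilon^2$ steps. Counting the possible sequences of steps gives the bound. ∎

If $\max_i\theta_{ii}\le1$, the identity $v_i=\langle\Theta^{1/2}e_i,\Sigma^{1/2}v\rangle$ shows that $\|v\|_\infty\le\|v\|_\Sigma$. It also shows that Lemma 1 applies, with $m=p$, to any $\Sigma$-ball of radius $\rho$.

Fix $j$, and let the entries of $v$ other than $v_j$ lie in a palette. The *pattern* of $v$ is the partition of $\{1,\dots,p\}$ into $\{j\}$ and the level sets of the other entries. It has at most $k+2$ cells and is determined by any $\delta/5$-approximation of $v$. Therefore

$$\text{a }\Sigma\text{-ball of radius }\rho\text{ contains at most }(2p+1)^{25\rho^2/\delta^2}\text{ patterns.}\tag{3}$$

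With each partition we associate the linear space of vectors that are constant on its cells.

**Lemma 2.** *Let $F$ be a fixed subspace of dimension at most $L\le n/2$, and let $0<\varepsilon,x\le1$.*

*(a) With probability at least $1-C_Le^{-cn\varepsilon^2}$, we have $|v^T(S-\Sigma)w|\le\varepsilon\|v\|_\Sigma\|w\|_\Sigma$ for all $v,w\in F$.*

*(b) Let $r\ge1$. The probability that some $V$ with $r$ linearly independent columns in $F$ satisfies $\det(V^TSV)\le x\det(V^T\Sigma V)$ is at most $C_L^nx^{(n-L)/2}$.*

*Proof.* Let $l=\dim F$, and let $W$ represent $S$ in a $\Sigma$-orthonormal basis of $F$. Then $M=nW$ is standard Wishart, and (a) is the usual bound on $\|W-I\|$ (Vershynin 2018, Theorem 4.6.1).

For (b), interlacing shows that the ratio of determinants is at least the product of the $r$ smallest eigenvalues of $W$. Since $\mu\le e^{\mu/2}$, this product is at least $e^{-\operatorname{tr}W/2}\det W$. With $s=(n-l)/2$, Markov's inequality and the Wishart integral bound the probability by

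$$x^sn^{ls}E\big[(\det M)^{-s}e^{\operatorname{tr}M/4}\big]=x^s\,\frac{n^{ls}\,4^{l^2/2}\,\Gamma_l(l/2)}{2^{nl/2}\,\Gamma_l(n/2)},$$

where $\Gamma_l$ is the multivariate gamma function. By Stirling's formula, the fraction is at most $C_L^n$. ∎

We also need some identities for the conditional likelihood. For $0<v_j\le1$, put

$$\bar v=v/\sqrt{v_j},\qquad\bar\theta=\theta_j/\sqrt{\theta_{jj}},\qquad t=v_j/\theta_{jj},\qquad R=\|\bar v-\bar\theta\|_\Sigma.$$

Since $\Sigma\theta_j=e_j$, we have $\|\bar\theta\|_\Sigma=1$ and $\bar v^T\Sigma\bar\theta=\sqrt t$. Hence $|\sqrt t-1|\le R$. The decomposition $v-\theta_j=\sqrt{v_j}(\bar v-\bar\theta)+\sqrt{\theta_{jj}}(\sqrt t-1)\bar\theta$ gives

$$\|v-\theta_j\|_\infty\le\|v-\theta_j\|_\Sigma\le2R.\tag{4}$$

Moreover, $\|\bar v\|_\Sigma^2-1-\log t=R^2+2(\sqrt t-1)-\log t\ge R^2$. Therefore

$$\begin{aligned}\ell_j(v)-\ell_j(\theta_j)&=\bar v^TS\bar v-\bar\theta^TS\bar\theta-\log t\\&\ge R^2+\bar v^T(S-\Sigma)\bar v-\bar\theta^T(S-\Sigma)\bar\theta.\end{aligned}\tag{5}$$

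### S.2 PROOF OF THEOREM 1

The constant $h$ enters the upper bound through the next lemma. Its averaging step is the stability property of Hilbert space (Krivine and Maurey 1981).

**Lemma 3.** *Fix $r\ge1$ and put $K=K_r+1$. There are $T$ and $\varepsilon>0$, depending only on $\mathcal A$ and $r$, for which no system of the following kind exists.*

*The system consists of a palette $A\in\mathcal A$, vectors $z_1,\dots,z_r$ and $y_{ta}$ $(t\le T,\ a\le K)$ of norm at most 1, and coefficients $c_{ta}\in[-1,1]^r$. With $\tau_{ta}=(\langle y_{ta},z_l\rangle)_{l\le r}$, it satisfies:*

*(i) for each $t$, the vectors $\tau_{t1},\dots,\tau_{tK}$ are distinct elements of $A^r$;*

*(ii) $\langle y_{sb},y_{ta}\rangle\in A$ for all $s<t$ and all $a,b$;*

*(iii) $|\langle y_{sb},y_{ta}-y_{ta'}\rangle-c_{sb}^T(\tau_{ta}-\tau_{ta'})|\le\varepsilon$ for all $s<t$ and all $a,a',b$.*

*Proof.* Suppose not. Then for every $N$ there is a system with $\varepsilon=1/N$ and $T$ as large as we wish. Since $|A|\le k+1$, the pigeonhole principle and Ramsey's theorem give $2N$ indices, relabeled $1,\dots,2N$, on which

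$$\tau_{ta}=\tau_a,\qquad\langle y_{sb},y_{ta}\rangle=B_{ba}\quad(s<t).$$

Let $\xi_a$ be the average of $y_{ta}$ over $t\le N$, and let $x_a$ be the average over $t>N$. Then $\langle\xi_b,x_a\rangle=B_{ba}$. Both $|\xi_a|^2$ and $|x_a|^2$ are within $2/N$ of $B_{aa}$, so $|\xi_a-x_a|^2\le4/N$. Thus $B$ is entrywise within $2/\sqrt N$ of the Gram matrix of the $x_a$. By (i), we also have $|x_a-x_{a'}|\ge\|\tau_a-\tau_{a'}\|_\infty\ge\delta$ for $a\ne a'$.

Let $N\to\infty$ along a subsequence on which $A$, $B$, the $\tau_a$ and the $c_{1b}$ converge. The limit $B^*$ is the Gram matrix of $K$ distinct points $x_a^*$. Its entries lie in one palette of $\mathcal A$, because $\mathcal A$ is closed. By (iii),

$$B^*_{ba}-B^*_{ba'}=c_b^{*T}(\tau_a^*-\tau_{a'}^*),$$

so the differences of the columns of $B^*$ span a space of dimension at most $r$. The map $x\mapsto(\langle x_b^*,x\rangle)_b$ is injective on the span of the points. Their affine hull therefore has dimension at most $r$, which contradicts $K>K_r$. ∎

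We now show that any candidate with a column of very large $\Sigma$-norm has a few columns that span a large volume and have a short description. The refinement procedure is in the spirit of the tree arguments of Malliaris and Shelah (2014).

**Lemma 4.** *Fix $0<\eta<1/4$ and put $\rho=p^{1/2-\eta}$. There are $m$ and $L$, depending only on $\mathcal A$ and $\eta$, with the following property. For every $\Theta\in\mathcal M_p(\mathcal A)$ there are nonrandom families $\mathcal P_1,\dots,\mathcal P_m$ of partitions of $\{1,\dots,p\}$ into at most $L$ cells such that:*

*(i) $\log|\mathcal P_r|\le r(h+\eta)p+o(p)$, uniformly in $\Theta$;*

*(ii) if $\Psi\in\overline{\mathcal M}_p(\mathcal A)$ and $\max_j\|\psi_j\|_\Sigma>\rho$, then for some $1\le r\le m$ there is a matrix $V$ of $r$ columns of $\Psi$, all constant on the cells of one member of $\mathcal P_r$, with $\det(V^T\Sigma V)\ge\rho^{2r}$.*

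*Proof.* Choose $m$ so large that $L_0=m+(2m+1)^{9/\delta^2}$ satisfies $\log L_0\le\eta m$.

Given $\Psi$, write $\psi_{ij}=\langle u_i,u_j\rangle$ with $|u_i|\le1$. For a set $J$ of indices, let $V_J$ be the corresponding columns. Put $\operatorname{vol}(J)=\det(V_J^T\Sigma V_J)^{1/2}$ and $\operatorname{vol}(\emptyset)=1$. Choose $J$ to maximize $\operatorname{vol}(J)/\rho^{|J|}$ over $|J|\le m$. The maximum exceeds 1, so $r=|J|\ge1$ and $V=V_J$ satisfies the determinant bound.

Let $\tau(i)=(\psi_{il})_{l\in J}$, which lies in $A^r$ for $i\notin J$. It remains to describe a partition on whose cells $\tau$ is constant.

*Case $r=m$.* Apply Lemma 1 to $(u_l)_{l\in J}$ with radius 1 and accuracy $\delta/3$. It shows that $\tau$ takes at most $(2m+1)^{9/\delta^2}$ values outside $J$. So we may let $\mathcal P_m$ consist of all partitions with at most $L_0$ cells. There are at most $L_0^p\le e^{\eta mp}$ of these.

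*Case $r<m$.* For every $j$, write $\psi_j=Vc_j+w_j$ with $V^T\Sigma w_j=0$. Adding $j$ to $J$ multiplies the volume by $\|w_j\|_\Sigma$. Exchanging $l\in J$ for $j$ multiplies it by at least $|c_{jl}|$. Maximality therefore gives

$$\|w_j\|_\Sigma\le\rho,\qquad\|c_j\|_\infty\le1.$$

The entries $w_j(i)=\psi_{ij}-c_j^T\tau(i)$ are at most $r+1$ in absolute value.

Take $K$, $T$ and $\varepsilon$ from Lemma 3. By Lemma 1, the ball $\{\|w\|_\Sigma\le\rho\}$ has an $\varepsilon/3$-net $\mathcal N$ in the supremum norm. This net does not depend on $\Psi$, and $\log|\mathcal N|=O(p^{1-2\eta}\log p)=o(p)$. Let $\tilde w_j\in\mathcal N$ approximate $w_j$.

Call a set of indices *rich* if $\tau$ takes at least $K$ values on it. Singletons are never rich. Let $\Pi_1$ consist of the singletons of $J$ and the complement of $J$. Given $\Pi_t$, choose in each rich cell $K$ representatives with distinct values of $\tau$. Obtain $\Pi_{t+1}$ by doing the following for every representative $j$:

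- make $\{j\}$ a cell;
- split every cell according to the value of $\lfloor3\tilde w_j(i)/\varepsilon\rfloor$.

After this step, $w_j$ varies by at most $\varepsilon$ on each cell.

We claim that $\Pi_T$ has no rich cell. If it had one, the cells of $\Pi_1,\dots,\Pi_T$ containing it would all be rich. For the $a$th representative $j$ of the cell at level $t$, put $y_{ta}=u_j$ and $c_{ta}=c_j$. Let $z_1,\dots,z_r$ be the vectors $u_l$, $l\in J$. Condition (i) of Lemma 3 holds by construction. If $s<t$, the representatives at level $t$ lie in one nonsingleton cell of $\Pi_{s+1}$. They therefore differ from the representatives at level $s$, which gives (ii). The bound on the variation of $w_j$ gives (iii). This contradicts Lemma 3.

The numbers of cells and of representatives are bounded in terms of $K$, $T$, $r$ and $\varepsilon$. The partition $\Pi_T$ is determined by $J$, the representatives and their approximants in $\mathcal N$. As $\Psi$ varies, there are thus at most $(p|\mathcal N|)^{O(1)}=e^{o(p)}$ possibilities for $\Pi_T$.

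Let $\mathcal P_r$ contain every partition obtained from one of these by splitting each cell into at most $K_r$ parts. Then $|\mathcal P_r|\le e^{o(p)}K_r^p\le e^{rhp+o(p)}$. By the claim, $\tau$ is constant on the cells of a member of $\mathcal P_r$. ∎

*Proof of Theorem 1(a).* Choose $\eta\in(0,1/4)$ with $(1-2\eta)(h+\gamma/2)>h+\eta$. Since $\theta_j^TS\theta_j\sim\theta_{jj}\chi_n^2/n$, we have $\Theta\in\mathcal F$ with probability tending to 1.

Suppose that some $\Psi\in\mathcal F$ has a column of $\Sigma$-norm greater than $\rho$, and take $V$ from Lemma 4. Hadamard's inequality gives

$$\det(V^TSV)\le2^r\le(2/\rho^2)^r\det(V^T\Sigma V).$$

By Lemma 2(b), this event has probability at most

$$\sum_{r=1}^m|\mathcal P_r|\,C_L^n\Big(\frac2{\rho^2}\Big)^{r(n-L)/2}\le\sum_{r=1}^m\exp\Big\{r(h+\eta)p+o(p)-(1-2\eta-o(1))\frac{rn\log p}2\Big\},$$

which tends to 0. So, with probability tending to 1, all columns of all members of $\mathcal F$ have $\Sigma$-norm at most $\rho$.

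By (3), such columns have $\exp\{O(p^{1-2\eta}\log p)\}$ possible patterns. Apply Lemma 2(a) to each pattern with $\varepsilon=p^{-\eta/2}$. The union bound succeeds because $n\varepsilon^2\ge\gamma p^{1-\eta}/\log p$. Now take $v=\hat\theta_j$ in (5). Since $\ell_j(\hat\theta_j)\le\ell_j(\theta_j)$, we obtain

$$R^2\le\varepsilon(1+R)^2+\varepsilon$$

for every $j$. Hence $R=O(\sqrt\varepsilon)$, and (4) completes the proof. All the bounds are uniform in $\Theta$. ∎

*Proof of Theorem 1(b).* Take points $x_1,\dots,x_K$ and a dimension $r$ attaining (1). Let $x_0$ be the point of their affine hull nearest the origin, and put $y_a=x_a-x_0$, regarded as a vector in $\mathbb R^r$. Then

$$\langle x_a,x_b\rangle=|x_0|^2+\langle y_a,y_b\rangle.\tag{6}$$

Consider the $K^{p-K}$ labelings $z\in\{1,\dots,K\}^p$ with $z_a=a$ for $a\le K$. Let $Y_z$ have rows $y_{z_i}^T$, and put

$$\Theta_*=\delta I+|x_0|^2\mathbf1\mathbf1^T,\qquad\Theta_z=\Theta_*+Y_zY_z^T\in\mathcal M_p(\mathcal A).$$

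For $i>K$, the entries $(\Theta_z)_{ia}$, $a\le K$, determine $z_i$. Hence at most $k!$ labelings share one colored graph.

Because $\Theta_z\succeq\Theta_*$, the likelihood ratio of $\Theta_z$ to $\Theta_*$ is everywhere at most

$$\det(I_r+Y_z^T\Theta_*^{-1}Y_z)^{n/2}\le(1+p/\delta)^{rn/2}.$$

The success probability of any estimator, averaged over $z$, is therefore at most $k!\,K^{K-p}(1+p/\delta)^{rn/2}$. Since $\log K=rh$, this tends to 0. ∎

### S.3 PROOF OF THEOREM 2

(a) Fix $j$. By (4), it suffices to exclude every candidate with $R\ge\delta/10$ and $\ell_j(v)\le\ell_j(\theta_j)$. Divide the candidates into shells $s\le R\le2s$, where $s=2^i\delta/10$ and $i\ge0$. By (3) and (4), a shell has at most $\exp\min\{H,C_0s^2\Lambda\}$ patterns, with $C_0$ absolute.

Choose $\beta\in(0,1/4)$ with $(2+\gamma)(1-\beta)(1-2\beta)\ge2$. Then choose $s_0\ge3$ large in terms of $k$ and $\beta$, and finally choose $C$ large. We have $\bar\theta^TS\bar\theta\le2$ except with probability $p^{-2}/3$.

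*Shells with $s>s_0$.* By the equality in (5), an offending candidate satisfies $\bar v^TS\bar v\le2+2\log(1+2s)$, while $\|\bar v\|_\Sigma\ge s-1$. Lemma 2(b), with one column, bounds the probability of this for a given pattern by $s^{-(1-\beta)n}$. We claim that

$$\min\{H,C_0s^2\Lambda\}\le(1-2\beta)n\log s.$$

If $s^2\ge(2+H/\Lambda)^{1-\beta}$, the second term of (2) gives this bound for $H$. Otherwise,

$$C_0s^2\Lambda\le C_0\Lambda(2+H/\Lambda)^{1-\beta}\le n/2.$$

The last inequality holds because, for large $C$, we have $2C_0(2+q)^{1-\beta}\le C+2q/\log(2+q)$ for all $q\ge0$. This proves the claim. These shells therefore contribute probability at most $\sum_{s>s_0}s^{-\beta n}\le p^{-2}/3$.

*Shells with $s\le s_0$.* Add $\theta_j$ to each pattern space, and apply Lemma 2(a) with $\varepsilon=s/(3+2s_0)$. The last two terms of (5) sum to $(\bar v-\bar\theta)^T(S-\Sigma)(\bar v+\bar\theta)$. This has absolute value at most $\varepsilon R(R+2)<R^2$, which excludes the candidate. The total failure probability is at most

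$$\sum_{s\le s_0}C_{k+3}\exp\big\{C_0s^2\Lambda-cns^2/(3+2s_0)^2\big\}.$$

Since $n\ge C\Lambda$ and $s^2\Lambda=4^i(\log p)/100$, this is at most $p^{-2}/3$. A union bound over $j$ proves (a).

(b) The palette $\{0,1/2\}$ is always allowed, so Theorem 1(b) gives the term $p/\log p$. For the other term, follow Wang, Wainwright, and Ramchandran (2010) and consider the $\binom p2$ matrices $I+\delta(e_ie_j^T+e_je_i^T)$. Each has Kullback–Leibler divergence at most $\delta^2/(1-\delta^2)$ from $N(0,I)$. Fano's inequality gives $n^*\ge c\Lambda$. ∎

### S.4 PROOF OF THEOREM 3

Let the common value be $\kappa=(1-\varepsilon)/2$. We keep $n$ and $p$ fixed and let $\varepsilon\downarrow0$.

Label the matched pairs $(c+,c-)$, $c\le m$, and give both vertices of pair $c$ the diagonal entry $\alpha_c^2$. Call the distinguished vertex 0. Give it diagonal entry $1-\kappa$ under $G_0$ and 1 under $G_1$. Any remaining isolated vertex is given the same law under both hypotheses and can be ignored. In the coordinates

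$$y_c=\sqrt{\varepsilon/2}\,(x_{c+}+x_{c-}),\qquad z_c=(x_{c+}-x_{c-})/\sqrt2,$$

the quadratic form under hypothesis $\iota$ is

$$\sum_c\alpha_c^2(y_c^2+z_c^2)+(1-\kappa)x_0^2+\frac{2\kappa}\varepsilon\Big(\alpha^Ty+\iota\sqrt{\varepsilon/2}\;x_0\Big)^2.\tag{7}$$

This form is positive definite, with determinant

$$(1-\kappa)\Big(1+\frac{2\kappa m}\varepsilon+\frac{\iota\kappa}{1-\kappa}\Big)\prod_c\alpha_c^4.$$

Let $\alpha$ be uniform on $[1,2]^m$. Write the data as $D=(Y,Z,X_0)$, where $Y$ and $Z$ are $n\times m$ with columns $Y_c$ and $Z_c$. Let $f_\iota(\alpha,D)$ be the joint density. Define

$$s=s(D)=\sqrt{\varepsilon/2}\;Y^T(YY^T)^{-1}X_0,$$

so that $Y(\alpha+s)=Y\alpha+\sqrt{\varepsilon/2}\,X_0$. The last term of (7) then cancels in the ratio $f_0(\alpha+s,D)/f_1(\alpha,D)$. That ratio equals

$$(1+o(1))\,\mathbf1\{\alpha+s\in[1,2]^m\}\prod_c\Big(1+\frac{s_c}{\alpha_c}\Big)^{2n}\exp\Big\{-\Big(\alpha_cs_c+\frac{s_c^2}2\Big)(|Y_c|^2+|Z_c|^2)\Big\}.$$

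Under $f_1$, the pair $(\alpha,D)$ converges in law. In the limit, given $\alpha$, the rows of $Y$ are independent nondegenerate Gaussian vectors on the hyperplane $\alpha^\perp$. Since $n\le m-1$, the limiting $Y$ has rank $n$ almost surely. Hence $s\to0$, and the ratio tends to 1 in probability.

For fixed $D$, translating $\alpha$ does not change $\int f_0(\alpha,D)\,d\alpha$. The sum of the two average error probabilities of any test is therefore at least

$$\iint\min\{f_0(\alpha+s(D),D),\,f_1(\alpha,D)\}\,d\alpha\,dD.$$

By bounded convergence, this tends to 1. ∎

### S.5 PROOF OF THEOREM 4

We first count colored graphs by random hyperplanes, as Ben-David, Eiron, and Simon (2002) did for classes with a margin. Raise the diagonal of a member of $\mathcal M_p(\mathcal A_{k,\delta})$ to 1, and write the result as the Gram matrix of unit vectors $u_i$. A random hyperplane through the origin separates $u_i$ from $u_j$ with probability $\arccos(\theta_{ij})/\pi$.

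By Hoeffding's inequality, there are $N=O(\delta^{-2}\log p)$ hyperplanes whose $pN$ side indicators determine every off-diagonal entry within $\delta/5$. There are thus at most $2^{pN}$ colored graphs. Each corresponds to a linear space of matrices of dimension at most $p+k$, and we may assume $k\le2/\delta$.

Next we build an estimator from pairwise tests, in the manner of Birgé (1983). Define

$$Q(\Theta,\Psi)=(\Theta^{-1}+\Psi^{-1})^{-1}(\Psi^{-1}-\Theta^{-1})(\Theta^{-1}+\Psi^{-1})^{-1}=-Q(\Psi,\Theta).$$

Put $M=\Sigma^{1/2}\Psi\Sigma^{1/2}$ and $f(\mu)=\mu(1-\mu)/(1+\mu)^2$. Then $\Sigma^{1/2}Q\Sigma^{1/2}=f(M)$, and

$$\operatorname{tr}\{Q(\Psi^{-1}-\Theta^{-1})\}=\Delta,\qquad\|f(M)\|_F^2\le\Delta,\qquad\|f(M)\|\le1.\tag{8}$$

Let $\tau=C'p\log p/(\delta^2n)$. Call a member $\Psi$ of the class *acceptable* if

$$|\operatorname{tr}\{Q(\Psi,\Psi')(S-\Psi^{-1})\}|\le\Delta(\Psi,\Psi')/4+\tau$$

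for every $\Psi'$ in the class. Let $\check\Theta$ be an acceptable matrix, or $I$ if there is none. The condition is semialgebraic, so the choice can be made measurably. If $\Theta$ is acceptable, then (8) gives $\Delta(\Theta,\check\Theta)\le\Delta(\Theta,\check\Theta)/2+2\tau$, which is the desired bound.

It remains to show that $\Theta$ is acceptable with probability at least $1-1/p$. On each linear space, the entries of $f(M)$ lie in $[-1,1]$. They are ratios of polynomials of degree at most $2p$, with positive denominator $\det(I+M)^2$. Compare these entries with a grid of mesh $p^{-4}$.

We use the fact that $q$ polynomials of degree at most $d$ in $l$ variables, with $2\le l\le q$, have at most $(Cdq/l)^l$ sign patterns (Warren 1968; Pollack and Roy 1993). It follows that the set of all matrices $f(M)$ contains an entrywise $p^{-4}$-net with at most $e^B$ elements, where $B=C''\delta^{-2}p\log p$.

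Put $W=\Theta^{1/2}S\Theta^{1/2}$. The standard tail bound for Gaussian quadratic forms shows that, with probability at least $1-2e^{-B}$, every net element $F$ satisfies

$$|\operatorname{tr}\{F(W-I)\}|\le2\|F\|_F\sqrt{2B/n}+4B/n\le\|F\|_F^2/8+20B/n.$$

By Markov's inequality, $\|W-I\|_F\le p^3$ with probability at least $1-2p^{-4}$. Each $f(M)$ is within Frobenius distance $p^{-3}$ of the net. Hence, on both events,

$$|\operatorname{tr}\{f(M)(W-I)\}|\le\Delta/4+20B/n+2.$$

Since $n\le p$, the right side is at most $\Delta/4+\tau$ when $C'$ is large. ∎

### S.6 PROOF OF PROPOSITION 1

(a) At most $r$ of the functionals $\langle x_a,\cdot\rangle$ suffice to separate the points of the affine hull. Each takes at most $k+1$ values on the configuration, so $K_r\le(k+1)^r$.

For the second bound we follow Deza and Frankl (1985). Put

$$f_a(x)=\prod_{s\in A,\ s<|x_a|^2}(\langle x_a,x\rangle-s).$$

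This polynomial has degree at most $k$. It is nonzero at $x_a$ and vanishes at every other $x_b$ with $|x_b|\le|x_a|$. Ordering the points by norm shows that the $f_a$ are linearly independent on the affine hull. Hence $K_r\le\binom{r+k}k$.

(b) A positive value $\theta$ gives the two points $0$ and $\sqrt\theta$. If there is no positive value, every point has norm 0.

(c) By (6), the case $r=1$ concerns sets $Y\subset\mathbb R$ with at most $k+1$ pairwise products.

Kneser's theorem states that a finite subset $Y$ of an abelian group satisfies $|YY|\ge2|YU|-|U|$, where $U$ is the stabilizer of $YY$. In $\mathbb R\setminus\{0\}$, the group $U$ is $\{1\}$ or $\{\pm1\}$. So $N$ nonzero reals have at least $g(N)$ products, where $g(N)=2N-1$ for odd $N$ and $g(N)=2N-2$ for even $N$. The function $g$ is strictly increasing, and $g(N)\le k$ exactly when $N\le a_k-1$. Whether or not $0\in Y$, we obtain $|Y|\le a_k$.

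Equality is attained with $N=a_k-1$. For odd $N$ take $\{0,2^{-1},\dots,2^{-N}\}$, and for even $N$ take $\{0,\pm2^{-1},\dots,\pm2^{-N/2}\}$. The products form a palette when $\delta$ is small. Thus $K_1=a_k$. For $k\le2$ we have $a_k=k+1$, so (a) gives $h=\log a_k$.

Now let $k$ be large. The quantity $\binom{r+k}{k}^{1/r}$ is the geometric mean of the numbers $1+k/i$, $i\le r$, so it decreases in $r$. At $r=4$ it is asymptotic to $k/24^{1/4}$, which is less than $k/2$. This handles all $r\ge4$.

For $r=2$, use (6) to obtain $K$ points in the plane with at most $q=k+1$ inner products. A line through the origin contains at most $q$ of them, so they determine $D\ge(K-1)/q$ such lines. For each of these, at most $q$ perpendicular lines cover all the points. The Szemerédi–Trotter bound of $O((KM)^{2/3}+K+M)$ incidences between $K$ points and $M$ lines gives

$$KD=O\big((KDq)^{2/3}+K+Dq\big).$$

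Whichever term dominates, $K_2=O(k^{3/2})$. Slicing by one nonconstant functional $\langle x_a,\cdot\rangle$ gives $K_3\le(k+1)K_2=O(k^{5/2})$. Hence $K_r\le a_k^r$ for every $r$ when $k$ is large. ∎
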